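# What the Homogeneous Embedding Buys: An Exponential Separation Between H-PDLP and Direct PDHG

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual hybrid gradient method (PDHG) can be applied directly to a linear program (LP) or, as in the H-PDLP solver of Lu and Tang, to a box-cone homogeneous self-dual embedding. We ask what the embedding gains when the step sizes are fixed. On every infeasible or unbounded LP, we show that H-PDLP with a suitable anchor and one averaged restart returns an $\varepsilon$-certificate in $O(H/\delta^2+H\log(1/\varepsilon))$ iterations. Here $\delta$ is the certificate margin and $H$ is a Hoffman constant of the recession system alone. Direct PDHG admits no such bound, even on typical instances. On a random infeasible LP with $n$ variables, H-PDLP needs $O(\log(1/\varepsilon))$ iterations, whereas direct PDHG needs $\min\{n^{1-o(1)},\Omega(1/(\varepsilon\sqrt n))\}$. The lower bound allows averaging, reflection, Halpern anchoring, restarts, and any rule for extracting a certificate from the iterates. On feasible LPs, we show that the local gain is at most the ratio of the two smallest nonzero singular values of the active submatrix, and that the local loss is at most $\sqrt2$ after normalization.

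## 1 Introduction

First-order methods are now a practical tool for large linear programs, and PDHG is the basis of many such solvers. A solver must also recognize when an LP has no optimal solution. The direct approach runs PDHG on the LP itself and reads a certificate from the diverging iterates [1, 10]. The homogeneous approach solves a self-dual embedding whose solutions include the certificates [12, 15].

Lu and Tang [8] recently made the homogeneous approach matrix-free. Their solver H-PDLP applies the restarted reflected Halpern iteration to a generalized PDHG operator for a box-cone embedding. The two approaches now share their matrix-vector products, their step sizes for $x$ and $y$, and their acceleration scheme, so the effect of the embedding can be isolated. With presolve, H-PDLP detects all 334 infeasible or unbounded instances of their benchmark, while the CPU solver PDLP detects 277. On feasible LPs, its iteration counts are 0.725 to 0.900 times those of its direct counterpart, in geometric mean. This suggests a question: *can the embedding provably reduce the number of PDHG iterations, and by how much?*

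Three difficulties stand in the way. (1) The guarantee in [8] concerns convergence to a nonzero solution of the embedding, which need not be a certificate. (2) Direct PDHG also converges linearly in the end, so a separation must be nonasymptotic. (3) An LP usually has many certificates, so slow convergence of one candidate sequence does not show that certification is slow.

Our contributions are as follows.

1. We give a global bound on the number of iterations needed to obtain a certificate from the embedding (Theorem 1). It requires no nondegeneracy, and its linear rate is governed by the recession system.

2. We prove a separation on random infeasible LPs (Theorem 2). At tolerance $n^{-3/2}$, H-PDLP needs $O(\log n)$ iterations and direct PDHG needs $n^{1-o(1)}$.

3. We prove sharp two-sided bounds on the local effect of the embedding on feasible LPs (Theorem 3).

All results assume fixed step sizes and exact operator evaluations, as does the analysis in [8, §4]. Adaptive primal weights are not covered.

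### 1.1 Related literature

**Direct infeasibility detection.** Applegate et al. [1] show that the infimal displacement vector of PDHG yields certificates. They prove a tight $O(1/k)$ rate for the normalized iterates, and eventual linear convergence of the differences under nondegeneracy. Lu and Yang [10] obtain an accelerated eventual linear rate without that assumption. Park and Ryu [13] give worst-case lower bounds for approximating the displacement vector of a nonexpansive operator. Our lower bound concerns finding *any* certificate of a random LP. Its mechanism is related to the plateaus studied in [6, 9].

**Homogeneous embeddings.** The embedding of Ye, Todd, and Mizuno [15] was combined with operator splitting in [12] and extended in [2, 11]. O'Donoghue [11] observed that it detects infeasibility faster than direct splitting and is slightly faster on feasible problems. We know of no earlier proof of a separation. Condition-based linear rates are known for algorithms devoted to the feasibility problem [4]. Theorem 1 obtains such a rate from the operator that also optimizes.

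**Probabilistic tools.** We use sign symmetry as in Wendel [14], and a sample version of the stopping-set property of point processes [16]. The comparison of PDHG iterates with a ray comes from [1].

## 2 Preliminaries

This section fixes the LP and its certificates (Section 2.1) and recalls the operator of [8] (Section 2.2). Unmarked norms, distances, and projections are Euclidean.

### 2.1 Linear programs and certificates

We consider
$$\min\ c^\top x\quad\text{subject to}\quad Ax\in\mathcal S=[\ell_c,u_c],\quad x\in\mathcal X=[\ell_v,u_v],\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and bounds may be infinite. Let $\|(\ell,u)\|$ be the norm of the vector of finite bounds, with an equality bound counted once. Define
$$p_c(y)=\sup_{s\in\mathcal S}(-y^\top s),\qquad p_v(r)=\sup_{x\in\mathcal X}(-r^\top x).$$
Their domains $\mathcal Y$ and $\mathcal R$ are the duals of the recession cones $\operatorname{rec}\mathcal S$ and $\operatorname{rec}\mathcal X$. On these domains they are Lipschitz, with constants $\|(\ell_c,u_c)\|$ and $\|(\ell_v,u_v)\|$.

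Following [8, §7.2], a vector $y\in\mathcal Y$ or $x\in\mathbb R^n$ is an *$\varepsilon$-certificate* if it passes the corresponding test
$$\frac{\|A^\top y+r\|_\infty}{-p_c(y)-p_v(r)}\le\varepsilon,\qquad
\frac{\max\{\|x-\Pi_{\operatorname{rec}\mathcal X}x\|_\infty,\ \|Ax-\Pi_{\operatorname{rec}\mathcal S}Ax\|_\infty\}}{-c^\top x}\le\varepsilon\tag{2}$$
with a positive denominator, where $r=\Pi_{\mathcal R}(-A^\top y)$. Throughout, $\varepsilon\in(0,1/2)$.

### 2.2 The embedding and its operator

Let $\mathcal K_v=\operatorname{cl}\{(\tau,x):\tau>0,\ x\in\tau\mathcal X\}$, and define $\mathcal K_c$ from $\mathcal S$ in the same way. Their dual cones are $\{(\beta,r):\beta\ge p_v(r)\}$ and $\{(\alpha,y):\alpha\ge p_c(y)\}$. For $z=(\tau,x,\alpha,y)$, set $\mathcal K=\mathcal K_v\times\mathcal K_c^*$ and
$$Qz=(-c^\top x-\alpha,\ c\tau-A^\top y,\ \tau,\ Ax).$$
The matrix $Q$ is skew-symmetric, and the embedding has solution cone $\mathcal Z^\star=\{z\in\mathcal K:Qz\in\mathcal K^*\}$. For step sizes with $\mu\sigma<1$ and $\eta\sigma\|A\|^2<1$, define $P\succ0$ by
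$$\|z\|_P^2=\frac{\tau^2}{\mu}+\frac{\|x\|^2}{\eta}+\frac{\alpha^2+\|y\|^2}{\sigma}-2\tau\alpha-2y^\top Ax .$$
The generalized PDHG point $u=T(z)$ is the unique solution of
$$u\in\mathcal K,\qquad s:=Qu+P(u-z)\in\mathcal K^*,\qquad\langle s,u\rangle=0.\tag{3}$$
We write $s=(s_\tau,s_x,s_\alpha,s_y)$ and denote the unit vectors of the two scalar coordinates by $e_\tau$ and $e_\alpha$. The map $T$ is positively homogeneous. It is firmly nonexpansive in the $P$-norm, with fixed-point set $\mathcal Z^\star$ [8, §4.1].

With $U=2T-I$, H-PDLP runs cycles of lengths $t_0,t_1,\dots$:
$$z^{i,t+1}=\frac{t+1}{t+2}U(z^{i,t})+\frac1{t+2}z^{i,0},\qquad z^{i+1,0}=T(z^{i,t_i}).\tag{4}$$
Any $P$-ball centered at a solution that contains $z^{i,0}$ contains all later iterates. By [7] and [8, §4.4],
$$\|z^{i,t}-T(z^{i,t})\|_P\le\frac{\operatorname{dist}_P(z^{i,0},\mathcal Z^\star)}{t+1}.\tag{5}$$
We extend the gap variable of [8] to a Lipschitz function on the whole space:
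$$\kappa(z)=-c^\top x-p_c(\Pi_{\mathcal Y}y)-p_v\bigl(\Pi_{\mathcal R}(c\tau-A^\top y)\bigr).$$

The direct PDHG operator $T_{\rm LP}$ is the proximal-point map for the optimality conditions of (1) in the metric
$$\|(x,y)\|^2_{P_{\rm LP}}=\|x\|^2/\eta+\|y\|^2/\sigma+2y^\top Ax.$$
Its reflection $U_{\rm LP}=2T_{\rm LP}-I$ is nonexpansive in that metric [8, §2.3].

## 3 Certificate Complexity of the Embedding

In this section, (1) is infeasible or unbounded. We first derive error bounds for the embedding (Section 3.1) and then bound the time to a certificate (Section 3.2).

By [8, §3.4], $\tau=0$ on $\mathcal Z^\star$, and the *certificate margin*
$$\delta=\max\{\kappa(z):z\in\mathcal Z^\star,\ \|z\|_P\le1\}$$
is positive. The *recession constant* is the least $H\ge1$ such that
$$\begin{aligned}
\operatorname{dist}\bigl(x,\{x'\in\operatorname{rec}\mathcal X:Ax'\in\operatorname{rec}\mathcal S\}\bigr)&\le H\operatorname{dist}(Ax,\operatorname{rec}\mathcal S)&&\text{for }x\in\operatorname{rec}\mathcal X,\\
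\operatorname{dist}\bigl(y,\{y'\in\mathcal Y:-A^\top y'\in\mathcal R\}\bigr)&\le H\operatorname{dist}(-A^\top y,\mathcal R)&&\text{for }y\in\mathcal Y.
\end{aligned}$$
It is finite by Hoffman's theorem [5]. It does not depend on $c$, on the values of the finite bounds, or on the columns of variables that have two finite bounds. In particular, $H=1$ when $\mathcal X$ is bounded.

All constants in this section, including those in $O(\cdot)$, depend only on a common upper bound for $\|A\|$, $\|c\|$, $\|(\ell_c,u_c)\|$, $\|(\ell_v,u_v)\|$, $\|P\|$, and $\|P^{-1}\|$. Thus $\delta=O(1)$. Take a maximizer in the definition of $\delta$ and replace its $\alpha$ by $p_c(y)$. The resulting point $\hat z$ satisfies
$$\hat z\in\mathcal K,\qquad\hat\tau=0,\qquad Q\hat z-\delta e_\tau\in\mathcal K^*,\qquad\|\hat z\|=O(1).\tag{6}$$

### 3.1 Error bounds

The first lemma shows that, once $\kappa$ is sufficiently positive, only the recession conditions need to be repaired.

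**Lemma 1.** *There is a constant $C_1$ with the following property. Let $u=(\tau,x,\alpha,y)\in\mathcal K$ and $\beta\ge0$ satisfy $\operatorname{dist}(Qu-\beta e_\tau,\mathcal K^*)\le\Delta$. Then $\kappa(u)\ge\beta-C_1\Delta$. If also $\kappa(u)\ge C_1H(\tau+\Delta)$, then*
$$\operatorname{dist}_P(u,\mathcal Z^\star)\le C_1H(\tau+\Delta).$$

*Proof.* Choose $s\in\mathcal K^*$ within $\Delta$ of $Qu-\beta e_\tau$. From $(\alpha,y)\in\mathcal K_c^*$ and $(s_\tau,s_x)\in\mathcal K_v^*$,
$$p_c(y)\le\alpha\le-c^\top x-p_v(s_x)-\beta+\Delta.\tag{7}$$
Since $s_x\in\mathcal R$ lies within $\Delta$ of $\Pi_{\mathcal R}(c\tau-A^\top y)$, the first claim follows.

Next, $(\tau,x)\in\mathcal K_v$ gives $\operatorname{dist}(x,\operatorname{rec}\mathcal X)=O(\tau)$. Likewise, $(s_\alpha,s_y)\in\mathcal K_c$ and $s_\alpha\le\tau+\Delta$ give $\operatorname{dist}(Ax,\operatorname{rec}\mathcal S)=O(\tau+\Delta)$. Also $y\in\mathcal Y$ and $\operatorname{dist}(-A^\top y,\mathcal R)=O(\tau+\Delta)$.

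Put $E=H(\tau+\Delta)$. By the definition of $H$, there are $x'\in\operatorname{rec}\mathcal X$ and $y'\in\mathcal Y$ within $O(E)$ of $x$ and $y$ such that $Ax'\in\operatorname{rec}\mathcal S$ and $-A^\top y'\in\mathcal R$. The point $(0,x',\alpha',y')$ lies in $\mathcal Z^\star$ exactly when
$$p_c(y')\le\alpha'\le-c^\top x'-p_v(-A^\top y').$$
The upper endpoint minus the lower endpoint is at least $\kappa(u)-O(E)$, so this interval is nonempty if $C_1$ is large. By (7), it contains a point within $O(E)$ of $\alpha$. ∎

The next lemma shows that each certificate has a neighborhood on which sharpness is governed by $H$. Its radius is proportional to $\kappa$ and involves no measure of degeneracy.

**Lemma 2.** *There are constants $c_2\in(0,1/2]$ and $C_2$ with the following property. If $z^\star\in\mathcal Z^\star$, $\kappa^\star:=\kappa(z^\star)>0$, and $\|z-z^\star\|_P\le c_2\kappa^\star$, then*
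$$\kappa(z)\ge\kappa^\star/2\qquad\text{and}\qquad\operatorname{dist}_P(z,\mathcal Z^\star)\le C_2H\|z-T(z)\|_P.$$

*Proof.* The first claim holds for small $c_2$ because $\kappa$ is Lipschitz. Let $u=(\tau,x,\alpha,y)$ and $s$ be as in (3), and put $\Delta=\|z-u\|_P$. If $C_2H\Delta\ge\kappa^\star/2$, the second claim is immediate. Otherwise $\kappa(u)>C_2H\Delta$, since $u$ lies in the same ball.

Consider the nonnegative slacks $\kappa_1=s_\tau-p_v(s_x)$ and $\kappa_2=\alpha-p_c(y)$. Their sum is $\kappa(u)+O(\Delta)$, which is positive for large $C_2$. Since $s-\kappa_1e_\tau\in\mathcal K^*$ and $u-\kappa_2e_\alpha\in\mathcal K$,
$$0\le\langle s-\kappa_1e_\tau,\ u-\kappa_2e_\alpha\rangle=-\kappa_1\tau-\kappa_2s_\alpha .$$
Both $\tau$ and $s_\alpha$ are nonnegative, so one of them vanishes. As $s_\alpha=\tau+O(\Delta)$, we obtain $\tau=O(\Delta)$ in either case. For large $C_2$, Lemma 1 with $\beta=0$ now gives $\operatorname{dist}_P(u,\mathcal Z^\star)=O(H\Delta)$. The triangle inequality completes the proof. ∎

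We can also bound the global sharpness constant $\gamma_P$ of [8].

**Lemma 3.** *For every $z$, $\operatorname{dist}_P(z,\mathcal Z^\star)\le O(H/\delta^2)\,\|z-T(z)\|_P$.*

*Proof.* With $u,s,\Delta$ as above, (6) and skew-symmetry give
$$0\le\langle s,\hat z\rangle=-\langle u,Q\hat z\rangle+O(\Delta)\le-\delta\tau+O(\Delta).$$
Hence $\tau=O(\Delta/\delta)$. Let $u'=u+\lambda\hat z$ with $\lambda=CH\Delta/\delta^2$. Then $u'\in\mathcal K$ has the same $\tau$, and $Qu'-\lambda\delta e_\tau$ is within $O(\Delta)$ of $\mathcal K^*$. For large $C$, the first part of Lemma 1 verifies the hypothesis of its second part, so $\operatorname{dist}_P(u',\mathcal Z^\star)=O(H\Delta/\delta)$. Finally, $\|z-u'\|_P=O(H\Delta/\delta^2)$. ∎

### 3.2 The iteration bound

It remains to enter one of the balls of Lemma 2. We give two choices for the first cycle.

**(A) Arbitrary bounds.** Take $z^{0,0}=P^{-1}e_\tau$ and $t_0\ge CH/\delta^2$, and replace the first restart point by
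$$z^{1,0}=\frac1{t_0}\sum_{t<t_0}(t+1)\,T(z^{0,t}).$$
This anchor is a positive multiple of $(1,0,\sigma,0)$, which resembles the practical anchor $(1,0,1,0)$ of [8].

**(B) The unmodified method.** Suppose $\mathcal X=x^\circ+\operatorname{rec}\mathcal X$ and $\mathcal S=s^\circ+\operatorname{rec}\mathcal S$, as in standard form, with $x^\circ$ and $s^\circ$ zero on free coordinates. Take $t_0\ge CH/\delta^6$, the restart rule (4), and the anchor of [8, §4.3]:
$$z^{0,0}=P^{-1}h,\qquad h=(1+c^\top x^\circ,\,-c,\,0,\,s^\circ-Ax^\circ).$$

**Theorem 1.** *There is a constant $C$ with the following property. Suppose the first cycle follows (A) or (B), and $t_i\ge CH$ for $i\ge1$. Then $z^{i,0}$ contains an $\varepsilon$-certificate for every $i\ge\log_2(1/\varepsilon)+C$. In particular, under (A),*
$$O\!\left(\frac H{\delta^2}+H\log\frac1\varepsilon\right)$$
*iterations suffice.*

*Proof.* Write $z^0=z^{0,0}$ and $w^t=(t+1)z^{0,t}$. By homogeneity, (4) becomes
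$$w^{t+1}=U(w^t)+z^0,\qquad w^0=z^0.\tag{8}$$
We first show that $z^{1,0}$ lies in a ball of Lemma 2.

*Case (A).* Let $\hat w=\hat z/(2\delta)+z^0/2$. By (3) and (6), $T(\hat w)=\hat z/(2\delta)$. Thus $\hat w$ is a fixed point of the nonexpansive map in (8), and $\|w^t\|=O(1/\delta)$ for all $t$.

The restart point $\bar u=z^{1,0}\in\mathcal K$ is the mean of the points $T(w^t)$, $t<t_0$, so $\|\bar u\|=O(1/\delta)$. By (8), $T(w^t)-w^t=(w^{t+1}-w^t-z^0)/2$. Averaging the inclusions (3) therefore gives
$$Q\bar u-\tfrac12e_\tau+\frac{P(w^{t_0}-w^0)}{2t_0}\in\mathcal K^*.$$
Pairing with $\bar u$ shows that its $\tau$-component is $O(1/(\delta^2t_0))$. Apply Lemma 1 with $\beta=1/2$ and $\Delta=O(1/(\delta t_0))$. For large $C$, it yields $\kappa(\bar u)\ge1/3$ and $\operatorname{dist}_P(\bar u,\mathcal Z^\star)=O(H/(\delta^2t_0))$. The nearest solution $z^\star$ then has $\kappa^\star\ge1/4$ and $\|\bar u-z^\star\|_P\le c_2\kappa^\star$.

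*Case (B).* Here $p_c(y)=-y^\top s^\circ$ and $p_v(r)=-r^\top x^\circ$ on their domains. Hence $\langle z^0,z\rangle_P=h^\top z=\kappa(z)$ on $\mathcal Z^\star$. Let $z^\star$ be the $P$-projection of $z^0$ onto the cone $\mathcal Z^\star$, and let $g=z^0-z^\star$. Then
$$\|z^\star\|_P=\delta,\qquad\kappa^\star=\delta^2,\qquad\langle g,z^\star\rangle_P=0,\qquad\langle g,\cdot\rangle_P\le0\ \text{ on }\mathcal Z^\star.$$
Put $E_t=\|w^t-(t+1)z^\star\|_P^2$. By (8),
$$w^{t+1}-(t+2)z^\star-g=U(w^t)-(t+1)z^\star.$$
Taking squared norms and using nonexpansiveness gives
$$E_{t+1}\le E_t+2\langle g,w^{t+1}\rangle_P\le E_t+2\|g\|_P\operatorname{dist}_P(w^{t+1},\mathcal Z^\star).$$
By (5), $\|w^{t+1}-T(w^{t+1})\|_P\le\|g\|_P=O(1)$, so Lemma 3 bounds the last term by $O(H/\delta^2)$. Consequently,
$$\|z^{1,0}-z^\star\|_P^2\le\frac{E_{t_0}}{(t_0+1)^2}=O\!\left(\frac{H}{\delta^2t_0}\right),$$
which is at most $(c_2\kappa^\star)^2$ for large $C$.

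*Later cycles.* All later iterates remain in the ball. By Lemma 2 and (5), each cycle with $t_i\ge2C_2H$ halves the distance to $\mathcal Z^\star$. Thus $d_i:=\operatorname{dist}_P(z^{i,0},\mathcal Z^\star)\le2^{-i}\kappa^\star$.

The coordinate $\tau$ and both numerators in (2) are Lipschitz and vanish on $\mathcal Z^\star$, so they are $O(d_i)$ at $z^{i,0}\in\mathcal K$. The two denominators sum to $\kappa(z^{i,0})+O(\tau)\ge\kappa^\star/2-O(d_i)$. Once $i$ exceeds a constant, one denominator is at least $\kappa^\star/8$, and its ratio is $O(2^{-i})$. ∎

## 4 A Lower Bound for Direct PDHG

We now show that direct PDHG cannot match Theorem 1. We state the separation (Section 4.1), establish the geometry of the random instances (Section 4.2), and prove the lower bound (Section 4.3).

### 4.1 Direct methods and the separation

Consider the standard form $\min\{c^\top x:Ax=b,\ x\ge0\}$, with columns $a_j$. Here $T_{\rm LP}(x,y)=(x',y')$ is given by
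$$x'=\bigl(x-\eta(c-A^\top y)\bigr)^+,\qquad y'=y+\sigma\bigl(b-A(2x'-x)\bigr).\tag{9}$$
A vector $d$ passes the first test in (2) if $b^\top d>0$ and $a_j^\top d\le\varepsilon b^\top d$ for all $j$.

A *direct method with $k$ steps* evaluates $T_{\rm LP}$ at points $z^0=0,z^1,\dots,z^{k-1}$, where
$$z^{i+1}\in\operatorname{conv}\{z^l,\ U_{\rm LP}(z^l):l\le i\}.$$
It then outputs at most $n^{10}$ candidate vectors, and it *succeeds* if one of them passes the first test in (2).

Call column $j$ *touched* once some evaluation has returned $x'_j\ne0$. The convex weights and the candidates may be any measurable functions of $b$, of the triples $(j,a_j,c_j)$ touched so far, and of an independent random seed. By (9), this information determines all iterates and their fixed-point residuals. The class therefore includes relaxation, averaging, and reflected Halpern iteration with residual-based restarts. The candidates may be any functions of the trajectory, such as differences, averages, or extrapolations.

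A small example shows the obstacle. Let $A=(2\varepsilon,1)^\top$, $b=(1,0)^\top$, and $c=1$. Then $H=1$, and the certificate $(1,-1)$ shows that $\delta=\Omega(1)$. H-PDLP therefore needs $O(\log(1/\varepsilon))$ iterations. However, (9) maps $(0,\lambda b)$ to $(0,(\lambda+\sigma)b)$ whenever $2\varepsilon\lambda\le1$. For $\lfloor1/(4\sigma\varepsilon)\rfloor$ steps, all dual iterates are multiples of $b$, and no such multiple passes the test.

The same obstacle is typical in high dimension. Fix $\vartheta\in(0,2)$ and let $m=\lceil n/\vartheta\rceil$. Let the entries of $A$ and $b$ be $N(0,1/m)$, and let $c_j=\xi_j/\sqrt m$ with $\xi_j$ standard exponential, all independent. Fix step sizes with $\mu\sigma<1$ and $\eta\sigma(1+\sqrt\vartheta)^2<1$. Constants in this section depend only on $\vartheta$ and the step sizes.

**Theorem 2.** *There is a constant $C$ such that the following hold as $n\to\infty$, for any tolerances $\varepsilon=\varepsilon_n$.*

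*(i) With probability $1-o(1)$, the LP is infeasible, and H-PDLP with the anchor in (B) and a sufficiently large constant restart frequency passes the first test in (2) within $O(\log(1/\varepsilon))$ iterations.*

*(ii) Every direct method with*
$$k\le\min\Bigl\{n\,e^{-C\sqrt{\log n}},\ \frac1{C\varepsilon\sqrt n}\Bigr\}$$
*steps succeeds with probability $o(1)$.*

### 4.2 Geometry of the random instance

We use the following bound [3, Theorem II.13]. For an $m\times l$ matrix with independent $N(0,1/m)$ entries, each of the events
$$\sigma_{\max}\ge1+\sqrt{l/m}+t,\qquad\sigma_{\min}\le1-\sqrt{l/m}-t$$
has probability at most $e^{-mt^2/2}$. Together with the law of large numbers, this shows that, with probability $1-o(1)$, the step-size condition holds, $\|b\|\le2$, and all norms listed in Section 3 are $O(1)$.

**Lemma 4.** *There is a constant $\rho>0$ such that, with probability $1-o(1)$, there is $\bar x\ge0$ with support $B$ and residual $v=b-A\bar x$ satisfying*
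$$\|v\|\ge\rho,\qquad A_B^\top v=0,\qquad A^\top v\le0,$$
*and*
$$\|Ax\|\ge\rho\|x\|\quad\text{whenever }x_j\ge0\text{ for all }j\notin B.\tag{10}$$

*Proof.* Fix $\beta\in(\vartheta/2,1)$ and a small constant $\zeta>0$. For $|B|\le\beta m$, let $x_B$ and $v_B$ be the solution and residual of the least-squares problem $\min\|b-A_Bx_B\|$. Call $B$ *regular* if

1. $\|v_B\|^2\ge(1-\beta)/2$;
2. $\sigma_{\min}(A_{B\cup J})\ge(1-\sqrt\beta)/2$ whenever $|J|\le3\zeta n$;
3. at most $\zeta n$ indices $j\notin B$ have $|a_j^\top v_B|<\zeta\|v_B\|/\sqrt m$.

Each fixed $B$ is regular with probability $1-o(1)$, uniformly in $B$. The first property holds because $m\|v_B\|^2$ is chi-squared with $m-|B|$ degrees of freedom. For small $\zeta$, the second follows from the singular-value bound and a union bound over at most $(e/(3\zeta))^{3\zeta n}$ sets $J$. For the third, conditionally on $v_B$, the events for different $j$ are independent and each has probability at most $0.8\zeta$.

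Call $B$ *optimal* if $x_B>0$ and $a_j^\top v_B<0$ for all $j\notin B$. In that case $b-v_B$ is the projection of $b$ onto $A\mathbb R^n_+$, and $B=\{j:a_j^\top v_B=0\}$. Hence at most one set is optimal.

Flipping signs of columns preserves both regularity and the law of $(A,b)$. Almost surely, exactly one of the $2^n$ sign patterns makes a given $B$ optimal. Therefore
$$\Pr(\text{some }B\text{ is regular and optimal})=2^{-n}\sum_{|B|\le\beta m}\Pr(B\text{ is regular})=1-o(1),$$
since $\beta/\vartheta>1/2$. For this $B$, let $\bar x$ extend $x_B$ by zeros. It remains to prove (10).

Let $x$ be a unit vector as in (10), and let $J_1$ be the exceptional set in the third property. Then
$$\|Ax\|\ge-\frac{v^\top Ax}{\|v\|}\ge\frac\zeta{\sqrt m}\sum_{j\notin B\cup J_1}x_j .$$
Let $J_2$ index the $\lceil\zeta n\rceil$ largest terms of this sum, or all of them if there are fewer. Let $x'$ be the part of $x$ outside $B\cup J_1\cup J_2$. Then
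$$\|x'\|\le\frac1{\sqrt{\zeta n}}\sum_{j\notin B\cup J_1}x_j=O(\|Ax\|).$$
The second property gives $\|x-x'\|=O(\|A(x-x')\|)=O(\|Ax\|)$. Adding these bounds yields $1=O(\|Ax\|)$. ∎

Let $\mathcal G$ be the event on which Lemma 4 and the preceding norm bounds hold. On $\mathcal G$, every $f\in\mathbb R^n$ admits a vector $y_f$ with
$$A^\top y_f\le f,\qquad A_B^\top y_f=f_B,\qquad\|y_f\|\le\|f\|/\rho.\tag{11}$$
Indeed, let $x$ range over the vectors of norm at most one in the cone of (10). The minimax theorem gives
$$\max_{\|y\|\le\|f\|/\rho}\min_x\,(f-A^\top y)^\top x=\min_x\,\bigl(f^\top x+\|f\|\|Ax\|/\rho\bigr)=0,$$
and a maximizer satisfies (11).

*Proof of Theorem 2(i).* Work on $\mathcal G$. Since $b^\top v=\|v\|^2$, the vector $v$ is a certificate and $\delta=\Omega(1)$. Inequality (10) gives the first bound defining $H$ with constant $1/\rho$. For the second, apply (11) with $f=-(A^\top y)^+$ to obtain $A^\top(y+y_f)\le0$. Thus $H=O(1)$, and Theorem 1 applies. By (10), $x=0$ on $\mathcal Z^\star$. The second denominator in (2) is therefore $O(d_i)$, so the first test is passed. ∎

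### 4.3 Untouched columns

We will show that every candidate is violated by a column that the method has not touched. The following lemma handles the dependence between the trajectory and the columns.

**Lemma 5.** *Let $X_1,\dots,X_n$ be independent with law $\nu$, and let $W$ be independent of them. Let $\mathcal C_0\supseteq\dots\supseteq\mathcal C_L$, where $\mathcal C_0$ is the whole space. Suppose that $\mathcal C_{i+1}$ is measurably determined by the history $\mathcal F_i$ consisting of $W$, the sets $\mathcal C_0,\dots,\mathcal C_i$, and the pairs $(j,X_j)$ with $X_j\notin\mathcal C_i$. Then, for $q\in(0,1)$, the probability that some $\mathcal C_i\setminus\mathcal C_{i+1}$ has $\nu$-measure at least $q$ and contains no $X_j$ is at most $(n+1)(1-q)^n$.*

*Proof.* Append $\mathcal C_{L+1}=\emptyset$ and put $\pi_i=\nu(\mathcal C_i)$. By induction on $i$, conditionally on $\mathcal F_i$, the points in $\mathcal C_i$ are independent with law $\nu(\cdot\mid\mathcal C_i)$. In particular, each remains in $\mathcal C_{i+1}$ independently with probability $\pi_{i+1}/\pi_i$.

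Give each $X_j\in\mathcal C_i\setminus\mathcal C_{i+1}$ an independent label, uniform on $(\pi_{i+1},\pi_i]$. By downward induction on $i$, conditionally on $\mathcal F_i$, the labels of the points in $\mathcal C_i$ are independent and uniform on $(0,\pi_i]$. At $i=0$, all $n$ labels are independent and uniform on $(0,1]$. The event in the lemma forces one of their $n+1$ spacings to have length at least $q$. Each spacing does so with probability $(1-q)^n$. ∎

*Proof of Theorem 2(ii).* We proceed in three steps.

*Step 1: the trajectory stays near a line.* On $\mathcal G$, take $y_c$ from (11) with $f=c$, and let $z(\lambda)=(\bar x,\,y_c+\lambda v)$. For $\lambda\ge0$, the reduced cost at $z(\lambda)$ is nonnegative and vanishes on $B$. Hence (9) gives $U_{\rm LP}(z(\lambda))=z(\lambda+2\sigma)$. By (10) and (11), $\|z(0)\|=O(1)$.

Let $\mathcal T_i$ be the set of points within $P_{\rm LP}$-distance $\|z(0)\|_{P_{\rm LP}}$ of the segment $\{z(\lambda):0\le\lambda\le2\sigma i\}$. These sets are convex and increasing, $0\in\mathcal T_0$, and $U_{\rm LP}(\mathcal T_i)\subseteq\mathcal T_{i+1}$. Thus $z^i\in\mathcal T_i$. With $\hat v=v/\|v\|$ and a constant $R\ge1$, we can therefore write
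$$y^i=\lambda_i\hat v+f^i,\qquad|\lambda_i|\le Rk,\qquad f^i\perp\hat v,\qquad\|f^i\|\le R\qquad(i<k).\tag{12}$$

*Step 2: an untouched violating column is not rare.* Let $\nu$ be the law of $(a_j,c_j)$, and define
$$\mathcal C_i=\{(a,\chi):a^\top y^l\le\chi\text{ for all }l<i\},\qquad
\mathcal V_d=\{(a,\chi)\in\mathcal C_k:a^\top d>\varepsilon\|b\|\|d\|\}.$$
By (9), column $j$ is untouched after $i$ evaluations exactly when $(a_j,c_j)\in\mathcal C_i$. A successful candidate $d$ is nonzero and has no column in $\mathcal V_d$.

Fix an outcome in $\mathcal G$ and any $d\ne0$. To bound $\nu(\mathcal V_d)$, write a fresh sample as $(g,\xi)/\sqrt m$, with $g$ standard Gaussian. The symmetric event
$$\mathcal D=\Bigl\{|g^\top\hat v|\le\tfrac1{Rk},\quad|g^\top f^i|\le R\sqrt{2\log(4k)}\ \text{ for all }i<k\Bigr\}$$
has probability at least $1/(5Rk)$. Indeed, its first condition has probability at least $0.4/(Rk)$. The other conditions are independent of the first and jointly have probability at least $1/2$.

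By (12), the sample lies in $\mathcal C_k$ if $\mathcal D$ holds and $\xi\ge\Lambda:=1+R\sqrt{2\log(4k)}$. For large $C$, the assumption on $k$ gives
$$\Pr\bigl(|g^\top d|\le2\varepsilon\sqrt m\,\|d\|\bigr)\le2\varepsilon\sqrt m\le\frac1{10Rk}.$$
Using $\|b\|\le2$ and the symmetry of $\mathcal D$, we conclude that
$$\nu(\mathcal V_d)\ge q:=\frac{e^{-\Lambda}}{20Rk}\qquad\text{on }\mathcal G.$$

*Step 3: the instance contains such a column.* Fix a position in the output list, let $d$ be its candidate, and set $\mathcal C_{k+1}=\mathcal C_k\setminus\mathcal V_d$. Let $W$ consist of $b$ and the seed. By the definition of a direct method, $y^i$ is determined by $\mathcal F_i$, and $d$ is determined by $\mathcal F_k$. Lemma 5 therefore applies, without conditioning on $\mathcal G$.

If $\mathcal G$ holds and $d$ succeeds, the event in that lemma occurs. A union bound over the list gives
$$\Pr(\text{success})\le\Pr(\mathcal G^c)+n^{10}(n+1)e^{-qn}.$$
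For large $C$ and $n$, the assumption $k\le ne^{-C\sqrt{\log n}}$ implies $qn\ge e^{\sqrt{\log n}}$. Both terms tend to zero. ∎

The law of the costs enters only through $\|c\|=O(1)$ and $\Pr(\xi\ge\Lambda)$. For Gaussian costs, this probability is at least $(4k)^{-O(1)}$, so the theorem holds with $n^{\Omega(1)}$ in place of $ne^{-C\sqrt{\log n}}$.

## 5 The Effect of the Embedding on Feasible LPs

We finally compare the two operators near an optimal pair $(x^\star,y^\star)$. We assume strict complementarity: every active bound that is not an equality has a nonzero multiplier. Let $F$ index the variables strictly between their bounds, $N$ the other variables, and $R$ the active rows. Put $b=(Ax^\star)_R$ and $B=A_{R,F}$. Assume $\operatorname{rank}B\ge2$, and let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero singular values of $B$.

The *local sharpness* of the embedding at $z^\star=(1,x^\star,p_c(y^\star),y^\star)$ is
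$$\gamma_{\rm H}=\liminf_{z\to z^\star,\ z\notin\mathcal Z^\star}\frac{\|z-T(z)\|_P}{\operatorname{dist}_P(z,\mathcal Z^\star)}.$$
Define $\gamma_{\rm LP}$ in the same way for $T_{\rm LP}$ and $P_{\rm LP}$ at $(x^\star,y^\star)$. By (5), a local sharpness $\gamma$ lets restarted Halpern iteration halve the error every $O(1/\gamma)$ steps near the solution.

**Theorem 3.** *Under these assumptions, $\gamma_{\rm LP}=\sqrt{\eta\sigma}\,\lambda_1$ and*
$$\frac1{\sqrt{1+\|b\|^2}}\ \le\ \frac{\gamma_{\rm H}}{\gamma_{\rm LP}}\ \le\ \frac{\lambda_2}{\lambda_1}.$$
*Both bounds are sharp.*

*Proof.* For $z$ near $z^\star$, the pair $(u,s)$ in (3) is near $(z^\star,Qz^\star)$, so $\tau,s_\alpha>0$. Complementarity then says that $x/\tau$ minimizes $\langle s_x,\cdot\rangle$ over $\mathcal X$ with value $-s_\tau$. It also says that $s_y/s_\alpha$ minimizes $\langle y,\cdot\rangle$ over $\mathcal S$ with value $-\alpha$. By strict complementarity,
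$$u\in\mathcal L:=\{x_N=\tau x_N^\star,\ y_{R^c}=0,\ \alpha=-b^\top y_R\},\qquad s\perp\mathcal L.$$

Define $J:\mathcal L\to\mathcal L$ by $\langle Ju,u'\rangle_P=\langle Qu,u'\rangle$ for $u,u'\in\mathcal L$. This operator is skew-adjoint in the $P$-inner product, and $T=(I+J)^{-1}\Pi^P_{\mathcal L}$ near $z^\star$. Write the nonzero eigenvalues of $J$ as $\pm\mathrm i\omega_l$, with frequencies $0<\omega_1\le\omega_2\le\cdots$. Then
$$\gamma_{\rm H}=\phi(\omega_1),\qquad\phi(\omega):=\omega/\sqrt{1+\omega^2}.$$

The same description holds for $T_{\rm LP}$ in displacements $(x_F,y_R)$ from the solution. Its skew form and metric are
$$y'^\top Bx-y^\top Bx'\qquad\text{and}\qquad\|x\|^2/\eta+\|y\|^2/\sigma\pm2y^\top Bx,\tag{13}$$
with the plus sign. For either sign, the singular value decomposition splits (13) into a kernel and $2\times2$ blocks. The block of $\lambda_l$ has $\omega^2=\lambda_l^2/((\eta\sigma)^{-1}-\lambda_l^2)$, that is, $\phi(\omega)=\sqrt{\eta\sigma}\,\lambda_l$. This proves the formula for $\gamma_{\rm LP}$.

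Now restrict the forms of the embedding to $\mathcal L_0=\mathcal L\cap\{\tau=0\}$, and substitute $\tilde y=(I+bb^\top)^{1/2}y_R$. The result is (13) with the minus sign and with $B$ replaced by $(I+bb^\top)^{-1/2}B$. Its frequencies $\tilde\omega_l$ therefore satisfy
$$\frac{\sqrt{\eta\sigma}\,\lambda_l}{\sqrt{1+\|b\|^2}}\le\phi(\tilde\omega_l)\le\sqrt{\eta\sigma}\,\lambda_l .$$
Since $\mathcal L=\mathcal L_0\oplus\mathbb Rz^\star$ and $Jz^\star=0$, the skew forms on $\mathcal L$ and $\mathcal L_0$ have equal rank. Cauchy's interlacing theorem for the Hermitian operator $\mathrm iJ$ then gives $\tilde\omega_1\le\omega_1\le\tilde\omega_2$. Both bounds follow.

For sharpness, take $c=0$, two free variables, and the constraints $\lambda_1x_1=b_1\ne0$ and $\lambda_2x_2=0$. Add a variable fixed at a value $D$, with a zero column. The two rows decouple, and the same block computation gives
$$\gamma_{\rm H}^2=\min\Bigl\{\frac{\sigma(\eta\lambda_1^2+\mu_Db_1^2)}{1+b_1^2},\ \eta\sigma\lambda_2^2\Bigr\},\qquad\mu_D=\Bigl(\frac1\mu+\frac{D^2}\eta\Bigr)^{-1}.$$
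The upper bound is attained for $D=0$ and small $\lambda_2$. The lower bound is approached as $D\to\infty$. ∎

The scaling in [8, §5.1] ensures $\|b\|<1$, so the local loss is less than a factor of $\sqrt2$. The proof also separates the roles of the two added variables. The scale $\tau$ can lift the slowest mode as far as the second slowest, while $\alpha$ slows motion along $b$. This is consistent with the modest savings reported in [8], although a local result cannot predict total iteration counts.

## 6 Conclusion

With fixed step sizes, the value of the box-cone embedding depends on the status of the LP. Near a strictly complementary optimum, it removes at most one small singular value from the rate. On infeasible and unbounded LPs, it eventually reduces certification to the recession system. For random infeasible LPs, this gives a dimension-free iteration count, while direct PDHG needs nearly $n$ iterations at tolerance $n^{-3/2}$. Whether adaptive primal weights can close this gap, and whether the dependence on $\delta$ in Theorem 1 is optimal, remain open.
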